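\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\TT}{\mathcal T}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\be}{\boldsymbol\varepsilon}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\zero}{\boldsymbol 0}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

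\begin{document}

\title{The star copula and the smallest energy score under dependence uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernard and M\"uller asked which copula has the smallest energy score. We study the uniform distribution on the main diagonals of the unit cube, which we call the star copula, with the observation at the centre. In every dimension $d\ge2$ this pair is the unique minimizer of the generalized energy score, over all copulas and observations, if the exponent $\beta<2$ is large enough. As $d\to\infty$, the transition occurs at $\beta=1+(4+2\sqrt2+o(1))2^{-d}$. For the classical score, $\beta=1$, the star copula is never a minimizer. However, no copula improves on it by more than $3.3\%$, and its score exceeds the minimum by $\exp(-(1-1/\sqrt2+o(1))2^d)$.
\end{abstract}
\textbf{Keywords}: dependence uncertainty bounds, energy score, star copula, submodularity.

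\section{Introduction}

The energy score of \citet{gr} is a standard scoring rule for multivariate probabilistic forecasts. It equals half the energy distance \citep[see][]{sr} between the forecast and the point mass at the observation. Its sensitivity to the dependence structure of the forecast has been debated since the simulation study of \citet{pt}. One way to make the question precise is to fix the marginals and ask for the range of the score as the copula varies.

The lower end of this range is hard to find, because the score is a difference of two expected distances. \citet{zb} met the problem when they defined a copula version of the score, and they bounded the two terms separately. \citet{bm} found the minimum of the first term in all dimensions, and the maximum of the second for $d=2,3$. These extremes are attained by different copulas. For an observation at the centre of the cube they showed that some minimizer of the score has the symmetries of the cube, and they left its determination open. \citet{bmo} continue the study of the second term. For $d=2$ the problem is also a quadratic-form optimal transport problem in the sense of \citet{wz}, who obtain mixtures of the two Fr\'echet bounds as optimizers for other costs. We know of no lower bound for the score beyond those obtained term by term.

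In this paper we show that the problem is governed by the \emph{star copula} $C^\star$, the uniform distribution on the $2^{d-1}$ main diagonals of the cube. For the generalized score $ES_\beta$, $0<\beta<2$, it is the unique minimizer if $\beta$ is close enough to $2$. For $d=2$ it suffices that $\beta\ge8/5$. For large $d$ there is a sharp transition at
$$
\beta=1+(4+2\sqrt2+o(1))\,2^{-d}.
$$
The classical score $ES=ES_1$ thus lies just outside the range of optimality. For it we prove that, as $d\to\infty$,
\begin{equation}\label{intro}
\inf_{C,\by}ES(C,\by)=ES\big(C^\star,\tfrac12\one\big)-\exp\Big(-\big(1-\tfrac1{\sqrt2}+o(1)\big)2^d\Big),
\end{equation}
where the first term on the right is an explicit finite sum. The proof consists of a lower bound for all copulas and a construction showing that the constant in the exponent cannot be improved. In particular, the smallest score is asymptotically $0.0587\ldots\sqrt d$, whereas the earlier bounds give $0.0458\ldots\sqrt d$.

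The lower bounds rest on linearizing the score, which is convex in the forecast, and applying the rearrangement inequality of \citet{tchen}, as Bernard and M\"uller do for the first term. The main work is to decide when the linearization is submodular. The star copula fails for small $\beta$ because each diagonal repels itself. This mechanism is known for interaction energies without marginal constraints, see \citet{bclr}. Here each diagonal has mass only $2^{1-d}$, and for $\beta=1$ the repulsion is only logarithmically singular, which explains the double exponential in \eqref{intro}.

Section \ref{S2} introduces the notation and the problem. Section \ref{S3} contains the lower bounds, and Section \ref{S4} constructs copulas that improve on $C^\star$. The two are combined in Section \ref{S5}, where Theorems \ref{main1} and \ref{main2} are the main results. Section \ref{S6} lists what remains open.

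\section{Energy score and the star copula}\label{S2}

Throughout, $d\ge2$, $\beta\in(0,2)$ and $q=2-\beta/2\in(1,2)$. All random vectors have finite moments of order $\beta$, and a tilde denotes an independent copy. For $\bX\sim F$ and $\by\in\R^d$ the generalized energy score is
$$
ES_\beta(F,\by)=\E\|\bX-\by\|_2^\beta-\tfrac12\E\|\bX-\tilde\bX\|_2^\beta .
$$
We use the normalized norm $|\bx|=\|\bx\|_2/\sqrt d$, so that $|\one|=1$ for $\one=(1,\dots,1)$. We write
\begin{align*}
J(\bZ)&=\E|\bZ|^\beta-\tfrac12\E|\bZ-\tilde\bZ|^\beta,\\
\EE(\bZ,\bW)&=2\E|\bZ-\tilde\bW|^\beta-\E|\bZ-\tilde\bZ|^\beta-\E|\bW-\tilde\bW|^\beta .
\end{align*}
If $\bU$ is distributed according to a copula $C$, then $ES_\beta(C,\by)=(d/4)^{\beta/2}J(2\bU-2\by)$.

\begin{definition}
Let $R$ be uniform on $(0,1)$ and let $\be$ be uniform on $\{-1,1\}^d$ and independent of $R$. Put $\bX^\star=R\be$. The \emph{star copula} $C^\star$ is the distribution of $(\one+\bX^\star)/2$.
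\end{definition}

For $d=2$ this is the equal mixture of the comonotonic and the countermonotonic copula. To compute its score, let $\bxi$ be any random vector with $|\bxi|=1$ that is independent of $R$, and put $\omega=\frac1d\sum_i\xi_i\tilde\xi_i$. The ratio $\min(R,\tilde R)/\max(R,\tilde R)$ is uniform and independent of the maximum, whose moment of order $\beta$ is $2/(\beta+2)$. Hence
\begin{equation}\label{radial}
J(R\bxi)=\frac1{\beta+1}-\frac1{\beta+2}\,\E\int_0^1(1+t^2-2t\omega)^{\beta/2}dt .
\end{equation}
In particular,
$$
J(\bX^\star)=\frac1{\beta+1}-\frac{2^{-d}}{\beta+2}\sum_{k=0}^d\binom dk\int_0^1\Big((1-t)^2+\frac{4kt}d\Big)^{\beta/2}dt .
$$

\subsection{The dependence uncertainty problem}

Let $\CC$ be the set of $d$-dimensional copulas. We study the gap
$$
\Delta_\beta(d)=ES_\beta\big(C^\star,\tfrac12\one\big)-\inf_{C\in\CC,\ \by\in\R^d}ES_\beta(C,\by)\ \ge0 .
$$
For a random vector $\bW$ put $\phi^{\bW}(\bx)=|\bx|^\beta-\E|\bx-\bW|^\beta$. Expanding the definitions gives
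\begin{equation}\label{lin}
J(\bZ)-J(\bW)=\E\phi^{\bW}(\bZ)-\E\phi^{\bW}(\bW)+\tfrac12\EE(\bZ,\bW).
\end{equation}
We use three known facts.
\begin{itemize}
\item[(F1)] $\EE(\bZ,\bW)\ge0$, with equality only if $\bZ$ and $\bW$ have the same distribution \citep{gr,sr}.
\item[(F2)] If $f$ is continuous and submodular, then among bounded random vectors with given marginals the comonotone one minimizes the expectation of $f$ \citep{tchen}.
\item[(F3)] If $X$ has a continuous distribution that is symmetric and unimodal about $\mu$, then $|X-y|\ge_{st}|X-\mu|$ for all $y\in\R$ \citep[Section 4.1]{bm}.
\end{itemize}

\section{Lower bounds on the energy score}\label{S3}

\subsection{A spherical lower bound}

We begin with a bound that holds for all $d$ and $\beta$. Its assumptions are those under which Bernard and M\"uller bound the first term of the score.

\begin{theorem}\label{sph}
Let the marginals of $F$ be continuous, symmetric and unimodal about $\mu_1,\dots,\mu_d$, and let $\bX^+$ be comonotone with these marginals. Let $\bT$ be uniform on the sphere $\{|\bx|=1\}$ and independent of $\bX^+$, and let $G$ be the distribution of $\bW=|\bX^+-\bmu|\,\bT$. Then
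$$
ES_\beta(F,\by)\ge ES_\beta(G,\zero)\qquad\text{for all }\by\in\R^d .
$$
\end{theorem}

\begin{proof}
We claim that $\phi^{\bW}(\bx)$ is an increasing concave function of $\|\bx\|_2^2$. By mixing, it suffices to show this when $\bW$ is uniform on a sphere of Euclidean radius $r$. Green's formula then shows that $-\phi^{\bW}$ is a positive multiple of the convolution of $\|\bx\|_2^{\beta-2}$ with $(\|\bx\|_2^{2-d}-r^{2-d})_+$, or with $(\log(r/\|\bx\|_2))_+$ if $d=2$. Both factors are convex functions of $\|\bx\|_2^2$ that decrease to zero. They are therefore mixtures of the functions $p_t(\bx)=(t-\|\bx\|_2^2)_+$, $t>0$.

Up to a constant, $p_t$ is the density of the projection to $\R^d$ of the uniform distribution on the sphere of radius $\sqrt t$ in $\R^{d+4}$ \citep[see][]{eaton}. So $p_t*p_{t'}$ is the density of the projection of a rotation invariant measure on $\R^{d+4}\setminus\{\zero\}$, and is again a mixture of the $p_t$. The claim follows by Tonelli's theorem.

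Let $\bX\sim F$. An increasing concave function of a sum is increasing and submodular, and the variables $(X_i^+-\mu_i)^2$ are comonotone. By (F2), (F3) and truncation,
$$
\E\phi^{\bW}(\bX-\by)\ge\E\phi^{\bW}(\bX^+-\bmu)=\E\phi^{\bW}(\bW).
$$
Now apply \eqref{lin} and (F1).
\end{proof}

\begin{corollary}\label{percent}
For $\beta=1$, every $d\ge2$, every copula $C$ and every $\by\in\R^d$,
$$
ES(C,\by)\ge0.967\;ES\big(C^\star,\tfrac12\one\big).
$$
Moreover, $d^{-1/2}\inf_{C,\by}ES(C,\by)\to\frac14-\frac1{12}\big(\sqrt2+\log(1+\sqrt2)\big)=0.0587\ldots$ as $d\to\infty$.
\end{corollary}

\begin{proof}
By Theorem \ref{sph} we have to compare $J(R\bT)$ with $J(R\be)$. By \eqref{radial}, both are of the form $\frac12-\frac13\E g(\omega)$, where
$$
g(\omega)=\frac12\int_{-1}^1\sqrt{1+t^2-2t\omega}\,dt=g(0)-\sum_{k\ge1}a_k\omega^{2k},\qquad a_k>0 .
$$
Here $g(0)=\frac12(\sqrt2+\log(1+\sqrt2))$, $g(1)=1$ and $a_1=\frac12(\log(1+\sqrt2)-1/\sqrt2)$. Thus $\sum_{k\ge2}a_k=\frac34\sqrt2-1<0.0607$. In both cases $\E\omega^2=1/d$, and for the signs $\E\omega^4\le3/d^2$. Therefore
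$$
J(R\be)-J(R\bT)\le0.0607/d^2,\qquad J(R\be)\ge\tfrac12-\tfrac13g(0)>0.1174 .
$$
This gives the first assertion for $d\ge4$. It also gives the limit, since $\E g(\omega)\to g(0)$.

For $d=3$ we have $\E|\one-t\bT|=1+t^2/3$ for $0\le t\le1$, so $J(R\bT)=7/54$, while $J(R\be)=\frac5{12}-\frac14g(\frac13)<0.1323$. For $d=2$ we have $\E|\one-t\bT|=\sum_k\binom{1/2}k^2t^{2k}$, which equals $4/\pi$ at $t=1$. Its integral over $(0,1)$ is at most $1+\frac1{12}+\frac1{320}+\frac17(\frac4\pi-\frac{81}{64})$. So $J(R\bT)>0.13748$, while $J(R\be)=\frac13-\frac16g(0)<0.14204$.
\end{proof}

For example, the smallest bivariate score lies between $0.0972$ and $0.1005$. The bounds of \citet{bm} give the lower bound $\sqrt2/4-\pi/12\approx0.0918$.

\subsection{A lower bound from the star copula}

For sharp results we use \eqref{lin} with $\bW=\bX^\star$ and smooth the function $\phi^{\bW}$. For $\rho\in[0,1]$ let
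$$
\phi_\rho(\bx)=|\bx|^\beta-\E\big(|\bx-R\be|^2+\rho^2R^2\big)^{\beta/2},\qquad
A(\rho)=2^{1-d}\int_0^1(s^2+\rho^2)^{\beta/2-1}ds .
$$
Then $\phi_\rho\le\phi_0=\phi^{\bX^\star}$, and $\phi_\rho$ is invariant under permutations and sign changes of the coordinates. The function $A$ is decreasing, and $A(\rho)<\infty$ if and only if $\rho>0$ or $\beta>1$. In that case $\phi_\rho$ is $C^2$ on $(0,\infty)^d$ and may be differentiated under the expectation. For $\rho=0$ this holds because the second derivatives of $|\bx-r\be|^\beta$ are $O(\big||\bx|-r\big|^{\beta-2})$, and hence uniformly integrable in $r$.

\begin{definition}
We call $\rho\in[0,1]$ \emph{admissible} if $A(\rho)<\infty$ and $\partial_1\partial_2\phi_\rho\le0$ on $(0,\infty)^d$.
\end{definition}

In the next lemma, copulas correspond to $V=1$.

\begin{lemma}\label{cert}
Let $\rho$ be admissible, let $V>0$ be independent of $\bX^\star$, and let $\bX$ have the same marginals as $V\bX^\star$. Then for all $\by\in\R^d$,
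$$
J(\bX-\by)\ge J(V\bX^\star)-\rho^2\big(4+A(\rho)\big)\E V^\beta+\tfrac12\EE(\bX-\by,V\bX^\star).
$$
\end{lemma}

\begin{proof}
By symmetry $\phi_\rho$ is submodular on $[0,\infty)^d$. It is also increasing there, because $\partial_1\phi_\rho$ decreases in $x_2$ and tends to $0$ as $x_2\to\infty$. Put $\chi(t)=\phi_\rho(t\one)$. Applying (F2) to a uniformly random permutation of $(|x_1|,\dots,|x_d|)$ gives
\begin{equation}\label{dual}
\phi_0(\bx)\ge\phi_\rho(\bx)\ge\frac1d\sum_{i=1}^d\chi(|x_i|).
\end{equation}
Next we show that
\begin{equation}\label{loss}
\phi_0(t\one)-\chi(t)\le\rho^2\big(4+A(\rho)\big),\qquad t\ge0 .
\end{equation}
The left side is the expectation of $(|\bz|^2+\rho^2R^2)^{\beta/2}-|\bz|^\beta$, where $\bz=t\one-R\be$. We use $(a+b)^{\beta/2}-a^{\beta/2}\le b(a+b)^{\beta/2-1}$. Let $k$ be the number of negative entries of $\be$. If $k=0$, we first replace $\rho R$ by $\rho$ and obtain a contribution of at most $\rho^2A(\rho)$. If $k\ge1$, then $|\bz|^2\ge kR^2/d$ and the integrand is at most $\rho^2d/k$. Now \eqref{loss} follows from
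\begin{equation}\label{binom}
\E[d/k;\ k\ge1]\le2d\,\E\frac1{k+1}\le4 .
\end{equation}

Finally, $\phi^{V\bX^\star}(\bx)=\E[V^\beta\phi_0(\bx/V)]$, and $\bar\chi(t)=\E[V^\beta\chi(t/V)]$ is increasing. The marginals of $\bX$ are continuous, symmetric and unimodal about $0$. So \eqref{dual}, (F3) and \eqref{loss} give
$$
\E\phi^{V\bX^\star}(\bX-\by)\ge\E\bar\chi(VR)\ge\E\phi^{V\bX^\star}(V\bX^\star)-\rho^2\big(4+A(\rho)\big)\E V^\beta .
$$
The assertion follows from \eqref{lin}.
\end{proof}

It remains to find small admissible values of $\rho$. For $\bx\in(0,\infty)^d$, $r\ne|\bx|$ and $\bz=\bx-r\be$ let
$$
K(\bx,r)=\frac1{x_1x_2}\,\E\big[z_1z_2\,(|\bz|^2+\rho^2r^2)^{-q}\big].
$$
If $A(\rho)<\infty$, then
\begin{equation}\label{mixed}
\partial_1\partial_2\phi_\rho(\bx)=\frac{\beta(2-\beta)}{d^2}\,x_1x_2\Big(\int_0^1K(\bx,r)\,dr-|\bx|^{-2q}\Big).
\end{equation}
The function $K$ is homogeneous of degree $-2q$ in $(\bx,r)$. Thus for $|\bx|=1$ and $T>0$, the derivative $\partial_1\partial_2\phi_\rho(\bx/T)$ has the sign of
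$$
H(\bx,T)=\int_0^T\big(K(\bx,r)-1\big)\,dr ,
$$
and $\rho$ is admissible if and only if $H\le0$. The following lemma shows that it suffices to check this for $x_1=x_2$.

\begin{lemma}\label{reduce}
$K(\bx,r)$ does not decrease if both $x_1$ and $x_2$ are replaced by $\sqrt{(x_1^2+x_2^2)/2}$.
\end{lemma}

\begin{proof}
The function $(|\bz|^2+\rho^2r^2)^{-q}$ is a positive mixture of the functions $e^{-\lambda\|\bz\|_2^2}$, $\lambda>0$. For each of these the expectation factorizes over the coordinates. The factors with $i\ge3$ are positive. For $i=1,2$,
$$
\frac1{x_i}\E\big[z_ie^{-\lambda z_i^2}\big]=e^{-\lambda(x_i^2+r^2)}\,b(4\lambda^2r^2x_i^2),\qquad
b(s)=\cosh\sqrt s-2\lambda r^2\,\frac{\sinh\sqrt s}{\sqrt s}.
$$
So we need $b(s_1)b(s_2)\le b(\bar s)^2$ for $s_1,s_2\ge0$ with mean $\bar s$.

The function $b$ is entire of order $1/2$. Its zeros are the points where
$$
\sqrt s\coth\sqrt s=1+\sum_{k\ge1}\frac{2s}{s+k^2\pi^2}
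$$
equals $2\lambda r^2$. The series is non-real for non-real $s$ and has a positive derivative on the real axis. Hence the zeros are real and simple, and at most one is nonnegative. By Hadamard's factorization theorem, $b=\ell P$, where $\ell$ is a real polynomial of degree at most one and $P(s)=\prod_k(1+s/\alpha_k)$ with $\alpha_k>0$. We have $\ell(s_1)\ell(s_2)\le\ell(\bar s)^2$ and $0<P(s_1)P(s_2)\le P(\bar s)^2$, which proves the inequality.
\end{proof}

For the rest of this section let $|\bx|=1$ and $x_1=x_2=u$. The symmetric random variable $w=\frac1d\sum_{k\ge3}x_k\varepsilon_k$ satisfies $\E w^2\le1/d$ and $w^2\le1-2/d$. Put
\begin{gather*}
B=\frac1d\sum_{k\ge3}z_k^2+\rho^2r^2,\qquad D=B+\frac2d(u^2+r^2)=1+r^2+\rho^2r^2-2rw,\\
D_\pm=B+\frac2d(u\pm r)^2=D\pm\frac{4ur}d .
\end{gather*}
By the triangle inequality, $D_-\ge(1-r)^2$. Averaging over $\varepsilon_1,\varepsilon_2$ first, we get $K=\E N$ with
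\begin{equation}\label{N}
N=\frac{(u-r)^2D_-^{-q}+2(u^2-r^2)D^{-q}+(u+r)^2D_+^{-q}}{4u^2}.
\end{equation}
In terms of $f(t)=(t-B)t^{-q}$ this reads
\begin{equation}\label{N2}
N=D^{-q}+\frac d{8u^2}\big(f(D_-)-2f(D)+f(D_+)\big).
\end{equation}
Since $f''(t)\le q(q-1)t^{-q-1}\le2t^{-q-1}$, it follows that
\begin{equation}\label{N3}
N\le D^{-q}+\frac{4r^2}d\,D_-^{-q-1}.
\end{equation}

\subsection{Admissibility in high dimensions}

Let
$$
\kappa_\beta=\int_0^1\big(1-(1+r^2)^{-q}\big)\,dr .
$$
This is continuous in $\beta$ and lies between $1-\pi/4$ and $1$, and $\kappa_1=1-1/\sqrt2$.

\begin{proposition}\label{high}
For every $\eta>0$ there is a $d_0$ such that the following holds for all $d\ge d_0$, $\beta\in(0,2)$ and $\rho\in[0,1]$. If $dA(\rho/2)\le\kappa_\beta-\eta$, or if $\beta\ge1$ and $A(\rho/2)\le\kappa_\beta-\eta$, then $\rho$ is admissible.
\end{proposition}

\begin{proof}
Fix $\gamma\in(0,1/4)$. Constants in $O(\cdot)$ are absolute. Terms $o(1)$ tend to zero as $d\to\infty$ for fixed $\gamma$, uniformly in all other variables.

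First let $|r-1|\ge\gamma$. We have $D\ge(1-r)^2$, $\E D\ge1+r^2$ and $\operatorname{var}D\le4r^2/d$. Taylor's formula for $D^{-q}$ at $\E D$ and \eqref{N3} give
\begin{align*}
K&\le(1+r^2)^{-q}+\frac{r^2}d\big(12|1-r|^{-2q-4}+4|1-r|^{-2q-2}\big)\\
&\le(1+r^2)^{-q}+o(1)\frac{r^2}{1+r^2}.
\end{align*}
Since $1-(1+r^2)^{-q}\ge r^2/(1+r^2)$, we get $K\le1$ in this range for large $d$. Moreover,
\begin{equation}\label{slack}
\int_0^{1-\gamma}(1-K)\,dr\ge\kappa_\beta-\gamma-o(1).
\end{equation}

Now let $|r-1|<\gamma$. We split $\E N$ according to three events.
\begin{enumerate}
\item Suppose $w\le1/4$. Then $D\ge1$, and $D_-\ge1-o(1)$ because $u\le\sqrt d$. By \eqref{N3}, $N\le1+o(1)$.
\item Suppose $w>1/4$ and $D_-\ge\gamma^2/d$. By \eqref{N3}, $N\le O(d^3/\gamma^6)$. By Hoeffding's inequality the event has probability at most $e^{-d/32}$, so it contributes at most $o(1)$.
\item Suppose $w>1/4$ and $D_-<\gamma^2/d$. Then $|u-r|<\gamma$ and $|x_k-r\varepsilon_k|<\gamma$ for $k\ge3$. This forces $u>1-2\gamma$ and $\varepsilon_3=\dots=\varepsilon_d=1$, which has probability $2^{2-d}$. Here $D_-=|\bx-r\one|^2+\rho^2r^2$. The terms of \eqref{N} that contain $D$ and $D_+$ are $O(d^2)$, since $D_+\ge D\ge1/d$.
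\end{enumerate}
Altogether,
\begin{equation}\label{spike}
K\le1+o(1)+\big(1+O(\gamma)\big)\,2^{-d}\,\frac{(u-r)^2}{(|\bx-r\one|^2+\rho^2/4)^{q}}\;1_{[|\bx-r\one|<1]} .
\end{equation}
Let $m=\frac1d\sum_kx_k$ and $\sigma=|\bx-m\one|\le1$, so that $|\bx-r\one|^2=(r-m)^2+\sigma^2$. Since $(u-r)^2\le d|\bx-r\one|^2$, the integral over $r$ of the last term of \eqref{spike} is at most $(1+O(\gamma))\,dA(\rho/2)$. If $\beta\ge1$, we use instead
$$
(u-r)^2\le(1+\gamma)(r-m)^2+(1+1/\gamma)\,d\sigma^2,\qquad
\int_\R\frac{\sigma^2\,ds}{(s^2+\sigma^2)^q}\le\pi\sigma^{\beta-1}\le\pi ,
$$
and find that the integral is at most $(1+O(\gamma))A(\rho/2)+o(1)$. Under either hypothesis, therefore,
$$
\int_{1-\gamma}^{1+\gamma}(K-1)_+\,dr\le\kappa_\beta-\eta+O(\gamma)+o(1).
$$
If we choose $\gamma$ small and then $d$ large, this is less than the right side of \eqref{slack}. Hence $H(\bx,T)\le0$ for all $T$.
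\end{proof}

\subsection{Admissibility in a fixed dimension}

\begin{proposition}\label{fixed}
For every $d\ge2$ there is a $\beta_d<2$ such that $\rho=0$ is admissible for all $\beta\in[\beta_d,2)$. One can take $\beta_2=8/5$.
\end{proposition}

\begin{proof}
\emph{The case $d=2$.} Here $\bx=\one$, and with $a=\beta-1$,
$$
K=\tfrac14\big(|1-r|^{a-1}+(1+r)^{a-1}\big)+\tfrac12(1-r^2)(1+r^2)^{-q}.
$$
For $3/5\le a<1$ we have $2^a/(4a)<0.632$. For $T\le1$, the first part of $K$ has the integral $((1+T)^a-(1-T)^a)/(4a)$. This is an odd power series in $T$ with positive coefficients and first term $T/2$, and its value at $T=1$ is below $2/3$. So it is at most $T/2+T^3/6$. The integral of the second part is at most $T/2-T^3/6$, and thus $H(\one,T)\le0$. For $T=1+s>1$,
\begin{equation}\label{H2}
H(\one,T)=\frac{(2+s)^a+s^a}{4a}+\frac12\int_0^T\frac{1-r^2}{(1+r^2)^q}\,dr-1-s .
\end{equation}
The middle term is at most $\frac12\int_0^1\frac{1-r^2}{1+r^2}dr<0.286$. Also $(2+s)^a\le2^a+as$, and maximizing over $s$ gives $s^a/a-3s\le\frac{1-a}a\,3^{-a/(1-a)}<0.13$. Hence $H(\one,T)<0.632+0.033+0.286-1<0$.

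\emph{The case $d\ge3$.} We first show that $K\le1$ for $r\ne1$ in the limiting case $q=1$. Then \eqref{N2} gives
\begin{equation}\label{q1}
N=\frac1D-\frac{4r^2B}{dD_-DD_+}\le\frac1D-\frac{4r^2B}{dD^3}.
\end{equation}
Put $a=1+r^2$ and $P=a^2-4r^2w^2$. By the symmetry of $w$,
$$
\E\frac1D=\E\frac aP=\frac1a\Big(1+r^2\,\E\frac{4w^2}P\Big).
$$
We have $P\ge1$ if $w^2\le1/2$, and always $P\ge4w^2(1-w^2)$. Hence
$$
\frac{4w^2}P\le4w^2+\frac{(2w^2-1)_+^2}{1-w^2}.
$$
For $d\ge4$ the last term is at most $(d-4)^2/(2d)$, and by Markov's inequality it is nonzero with probability at most $2/d$. So $\E[4w^2/P]\le\frac4d+(1-\frac4d)^2\le1$, and $K\le1$.

For $d=3$ the quantity $P=a^2-\frac49r^2x_3^2$ is the product of the two values of $D$. The inequality of arithmetic and geometric means gives $\E[B/D^3]\ge|x_3^2-r^2|/(3aP)$. With \eqref{q1} we obtain
$$
K-1\le\frac{r^2}P\Big(\frac49x_3^2-a-\frac{4(x_3^2-r^2)}{9a}\Big)=\frac{r^2}P\Big(\frac{4r^2(x_3^2+1)}{9a}-a\Big)\le0,
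$$
because $x_3^2\le3$ and $4r^2\le a^2$.

Now let $q\in[1,5/4]$ and $\Phi(\bx)=x_1x_2|\bx|^{-2q}$. The function $\E\Phi(\bx-r\be)$ is smooth in $(\bx,r,q)$ where $|r|\ne|\bx|$. It is odd in $x_1$ and in $x_2$, and even in $r$. So $K$ extends smoothly across $x_1x_2=0$. Computing the Laplacian of $\Phi$, we find
$$
K=1-q\Big(1-\frac{2q-2}d\Big)r^2+O_d(r^4)\qquad(r\to0),
$$
uniformly in $q$ and $|\bx|=1$. Thus $K\le1-r^2/2$ for $r\le r_0$, where $r_0\in(0,1)$ depends only on $d$. For $r\ge4$, \eqref{N3} gives $K\le\frac19+\frac{64}{243}<1$.

For $r_0\le r\le4$ we have $K\le c_d|1-r|^{-1/2}$ with a constant $c_d$. Indeed, if $u\le r/2$, then $D_-\ge r_0^2/(2d)$ and \eqref{N3} applies. If $u>r/2$, then \eqref{N} gives $N\le\frac d{2u^2}D_-^{1-q}\le2dr_0^{-2}|1-r|^{2-2q}$. For each $r\ne1$, compactness and the case $q=1$ show that $\sup_{\bx}(K-1)_+\to0$ as $q\to1$. By dominated convergence, $\int_{r_0}^4\sup_{\bx}(K-1)_+\,dr\le r_0^3/6$ for $q$ near $1$. For such $q$ we have $H\le0$.
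\end{proof}

\section{Copulas that improve on the star copula}\label{S4}

We perturb $\bX^\star$ by shuffling its first coordinate. Let $h>0$, and let $\TT$ be a finite union of intervals such that $\TT$ and $\TT+h$ are disjoint subsets of $(0,1)$. Let $R'=R+h$ if $R\in\TT$, $R'=R-h$ if $R\in\TT+h$, and $R'=R$ otherwise. Then
$$
\bY=(R'\varepsilon_1,R\varepsilon_2,\dots,R\varepsilon_d)
$$
has uniform marginals on $(-1,1)$. So does $\bY_\tau$, whose distribution is the mixture of those of $\bY$ and $\bX^\star$ with weights $\tau$ and $1-\tau$. By \eqref{lin},
\begin{equation}\label{mix}
J(\bY_\tau)-J(\bX^\star)=\tau L+\frac{\tau^2}2\,\EE(\bY,\bX^\star),\qquad L=\int_\TT\square\phi_0(t)\,dt,
\end{equation}
where
$$
\square f(t)=f(t+h,t,\dots,t)+f(t,t+h,\dots,t+h)-f(t\one)-f((t+h)\one).
$$
If $L<0$, then for small $\tau$ the distribution of $(\one+\bY_\tau)/2$ is a copula that improves on $C^\star$. For a symmetric $C^2$ function $f$,
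\begin{equation}\label{box}
\square f(t)=-(d-1)\int_t^{t+h}\!\!\int_t^{t+h}\partial_1\partial_2f(a,b,\dots,b)\,da\,db .
\end{equation}

\begin{proposition}\label{improve}
\begin{itemize}
\item[(a)] If $\beta\le1$, or if $d=2$ and $\beta\le3/2$, then $C^\star$ does not minimize $C\mapsto ES_\beta(C,\frac12\one)$.
\item[(b)] For every $\eta>0$ there are $c>0$ and $d_0$ with the following property. If $d\ge d_0$, $\beta\in(0,2)$, $\rho\in(0,1]$ and $A(\rho)\ge(2-\beta)\kappa_\beta+\eta$, then some copula $C$ satisfies
$$
ES_\beta\big(C,\tfrac12\one\big)\le ES_\beta\big(C^\star,\tfrac12\one\big)-c\,\beta^2\rho^2/d .
$$
\end{itemize}
\end{proposition}

\begin{proof}
First let $d=2$ and $a=\beta-1\in(0,1/2]$. We evaluate \eqref{H2} at $T=1.1$. Since $x^a/a$ decreases in $a\le1$ for $x\le e$, the first term is at least $(\sqrt{2.1}+\sqrt{0.1})/2>0.88$. The integral over $(0,1)$ is at least its value $\sqrt2-\log(1+\sqrt2)>0.532$ for $q=3/2$, and the integral over $(1,1.1)$ exceeds $-0.011$. So $H(\one,1.1)>0.88+0.26-1.1>0$, and $\partial_1\partial_2\phi_0>0$ near $\frac{10}{11}\one$. By \eqref{box}, $L<0$ for $\TT=[\frac{10}{11},\frac{10}{11}+h)$ and small $h$.

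For the other assertions fix $\gamma\in(0,1/4)$, and use $O(\cdot)$ and $o(1)$ as in Proposition \ref{high}. Divide $[1-2\gamma,1-\gamma)$ into $2n$ intervals of length $h=\gamma/(2n)$, and let $\TT$ be the union of the odd-numbered ones. Put $\delta=h\sqrt{d-1}/d$. We separate the contribution of the nearest diagonal by writing $\phi_0=\psi-2^{-d}\Psi$, where
$$
\Psi(\bx)=\int_0^1|\bx-r\one|^\beta dr,\qquad\psi(\bx)=|\bx|^\beta-\E\big[|\bx-R\be|^\beta;\ \be\ne\one\big].
$$

\emph{The term $\Psi$.} Let $m$ be the mean of the coordinates of $\bx$, and $\sigma=|\bx-m\one|$. Then $\Psi(\bx)=g(m,\sigma)$ with $g(m,\sigma)=\int_0^1((r-m)^2+\sigma^2)^{\beta/2}dr$. Hence
$$
\square\Psi(t)=g(t+h/d,\delta)+g(t+h-h/d,\delta)-g(t,0)-g(t+h,0).
$$
For $m\in[1-2\gamma,1-\gamma]$ we have $\partial_m^2g(m,0)=\beta(m^{\beta-1}+(1-m)^{\beta-1})\le2\beta/\gamma$. By the concavity of $x^{\beta/2}$,
$$
g(m,\delta)-g(m,0)\ge\beta\delta^2\int_0^\gamma(s^2+\delta^2)^{\beta/2-1}ds\ge\beta\delta^2\big(2^{d-1}A(\delta)-1/\gamma\big).
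$$
Since $(h/d)(h-h/d)=\delta^2$, we obtain
\begin{equation}\label{sing}
2^{-d}\,\square\Psi(t)\ge\beta\delta^2\big(A(\delta)-2^{2-d}/\gamma\big).
\end{equation}

\emph{The term $\psi$.} By \eqref{box}, $\square\psi(t)$ is $\beta(2-\beta)\delta^2$ times an average, over points $\bx\in[1-2\gamma,1]^d$, of
$$
M(\bx)=x_1x_2|\bx|^{-2q}-\E\big[z_1z_2|\bz|^{-2q};\ \be\ne\one\big],\qquad\bz=\bx-R\be .
$$
If $\be$ has $k\ge1$ negative entries, then $|\bz|^2\ge k/(4d)$, and always $|z_1z_2|\le4$. So $M=O(d^2)$. For fixed $d$ and $\beta\le1$ we have $A(\delta)\to\infty$ as $n\to\infty$. Then \eqref{sing} gives $L<0$ for large $n$, which completes the proof of (a).

The event $1\le k<d/4$ has probability at most $e^{-d/8}$ and contributes $o(1)$ to $M$. On the event $k\ge d/4$ we have $|\bz|\ge1/4$, so replacing $\bx$ by $\one$ changes the integrand by $O(\gamma)$. For $\bx=\one$ we have $\E[z_1z_2\mid R]=1$, and $|\bz|^2=(1-R)^2+4Rk/d$ tends to $1+R^2$ in probability. Hence $M=\kappa_\beta+O(\gamma)+o(1)$, and
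\begin{equation}\label{L}
L\le\frac{\gamma\beta\delta^2}2\big((2-\beta)\kappa_\beta+O(\gamma)+o(1)-A(\delta)\big).
\end{equation}

\emph{The quadratic term.} Write $\bX=\bX^\star$, and let $(\tilde\bX,\tilde\bY)$ be an independent copy of $(\bX,\bY)$. Then $\EE(\bY,\bX)=\E Q$ with
$$
Q=|\bY-\tilde\bX|^\beta+|\bX-\tilde\bY|^\beta-|\bX-\tilde\bX|^\beta-|\bY-\tilde\bY|^\beta .
$$
Since $|\bY-\bX|\le h/\sqrt d\le2\delta$, we have
$$
Q\le O(\delta^2)\,\big(|\bX-\tilde\bX|^2+\delta^2\big)^{\beta/2-1}.
$$
Indeed, if $|\bX-\tilde\bX|\le8\delta$, then $Q\le2(10\delta)^\beta$. Otherwise $Q$ is a mixed second difference of $|\bz|^\beta$ in the region $|\bz|\ge|\bX-\tilde\bX|/2$, and the Hessian of $|\bz|^\beta$ has norm at most $2|\bz|^{\beta-2}$ with respect to $|\cdot|$.

Moreover, $Q=0$ unless $R,\tilde R\ge1/2$. In that case $|\bX-\tilde\bX|^2\ge k/d$ if $\be$ and $\tilde\be$ differ in $k$ places. Treating $k=0$ separately and using \eqref{binom}, we get
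$$
\EE(\bY,\bX^\star)\le O(\Lambda),\qquad\Lambda=\delta^2\big(4+A(\delta)\big).
$$

\emph{Proof of (b).} Choose $\gamma$ and then $d_0$ so that the error terms in \eqref{L} sum to at most $\eta/2$. Take $n=\lceil1/\rho\rceil$. Then $\gamma^2\rho^2/(32d)\le\delta^2\le\rho^2$, and so $A(\delta)\ge(2-\beta)\kappa_\beta+\eta$. As $(2-\beta)\kappa_\beta\le2$, \eqref{L} gives $L\le-c_1\beta\Lambda$ with $c_1=c_1(\eta)>0$. For $\tau=c_2\beta$ with $c_2=c_2(\eta)$ small enough, \eqref{mix} is at most $-\frac12c_1c_2\beta^2\Lambda$. Since $(d/4)^{\beta/2}\ge1/2$, this proves (b).
\end{proof}

\section{Sharp bounds on the energy score}\label{S5}

Propositions \ref{high} and \ref{improve} compare $A$ with $\kappa_\beta$ and with $(2-\beta)\kappa_\beta$. These constants agree at $\beta=1$, which makes the following results sharp.

\begin{theorem}\label{main1}
Let $\beta\in(0,2)$. For every $\eta>0$ there is a $d_0$ such that the following holds. The inequality
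$$
ES_\beta(C,\by)\ge ES_\beta\big(C^\star,\tfrac12\one\big),\qquad C\in\CC,\ \by\in\R^d,
$$
is true, with equality only for $C=C^\star$ and $\by=\frac12\one$, in each of these cases:
\begin{itemize}
\item[(i)] $d\ge2$ and $\beta\ge\beta_d$, where $\beta_d<2$ is as in Proposition \ref{fixed} and $\beta_2=8/5$;
\item[(ii)] $d\ge d_0$ and $\beta\ge1+(4+2\sqrt2+\eta)2^{-d}$.
\end{itemize}
The inequality fails for $\by=\frac12\one$ and some copula $C$ in each of these cases:
\begin{itemize}
\item[(iii)] $d\ge2$ and $\beta\le1$, or $d=2$ and $\beta\le3/2$;
\item[(iv)] $d\ge d_0$ and $\beta\le1+(4+2\sqrt2-\eta)2^{-d}$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\rho=0$ is admissible, Lemma \ref{cert} with $V=1$ gives the inequality. By (F1), equality for $\bU\sim C$ forces $2\bU-2\by$ to be distributed as $\bX^\star$, so that $\by=\frac12\one$ and $C=C^\star$. Thus (i) follows from Proposition \ref{fixed}. Case (iii) is Proposition \ref{improve}(a).

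For $\beta>1$ we have $A(0)=2^{1-d}/(\beta-1)$, and $2/\kappa_1=4+2\sqrt2$. In case (ii), therefore, $A(0)\le\kappa_1-\eta'$ for some $\eta'>0$ that depends only on $\eta$. If $\beta\le1+1/d$, then $\kappa_\beta=\kappa_1+o(1)$. If $\beta>1+1/d$, then $A(0)\le d2^{1-d}$, while $\kappa_\beta\ge1-\pi/4$. In both situations Proposition \ref{high} shows that $\rho=0$ is admissible for large $d$.

In case (iv) we may assume $\beta>1$. Then $A(0)\ge\kappa_1+\eta'$ for some $\eta'=\eta'(\eta)>0$, and $(2-\beta)\kappa_\beta=\kappa_1+o(1)$. Since $A(\rho)\to A(0)$ as $\rho\to0$, Proposition \ref{improve}(b) applies for large $d$.
\end{proof}

For $\beta\le1$ we can say how much is gained by leaving the star copula.

\begin{theorem}\label{main2}
As $d\to\infty$,
$$
\Delta_1(d)=\exp\Big(-\big(1-\tfrac1{\sqrt2}+o(1)\big)2^d\Big),
$$
and for each fixed $\beta\in(0,1)$,
$$
\Delta_\beta(d)=4^{-(1+o(1))\,d/(1-\beta)} .
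$$
Both statements remain true if the observation is fixed at $\by=\frac12\one$.
\end{theorem}

\begin{proof}
If $\rho$ satisfies one of the conditions of Proposition \ref{high}, then $A(\rho)\le1$, and Lemma \ref{cert} gives
\begin{equation}\label{gap}
\Delta_\beta(d)\le5\,(d/4)^{\beta/2}\rho^2 .
\end{equation}
For $\beta=1$ we have $A(\rho)=2^{1-d}\operatorname{arsinh}(1/\rho)=2^{1-d}(\log(1/\rho)+O(1))$. Let $\eta>0$ be small and $d$ large. Then \eqref{gap} holds with $\rho^2=\exp(-(\kappa_1-2\eta)2^d)$, and Proposition \ref{improve}(b) applies with $\rho^2=\exp(-(\kappa_1+2\eta)2^d)$. As $\eta$ is arbitrary, the first statement follows.

For $\beta<1$ we have $2^{-d}\rho^{\beta-1}\le A(\rho)\le c_\beta2^{-d}\rho^{\beta-1}$ for $\rho\in(0,1]$. For large $d$, \eqref{gap} therefore holds with $\rho^{1-\beta}=c'_\beta\,d\,2^{-d}$ for a suitable constant $c'_\beta$. Proposition \ref{improve}(b) applies with $\rho^{1-\beta}=2^{-d}/3$ and $\eta=1$. This gives the second statement.

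The last assertion holds because Proposition \ref{improve} uses only the observation $\frac12\one$.
\end{proof}

The lower bounds are not tied to uniform marginals. The next result covers, for example, identical normal marginals.

\begin{corollary}
Let $F_0$ be a continuous distribution that is symmetric and unimodal about $0$ and has a finite absolute moment $m_\beta$ of order $\beta$. Let $F$ and $F^\star$ have all marginals equal to $F_0$, and let $F^\star$ have the copula $C^\star$. In cases (i) and (ii) of Theorem \ref{main1},
$$
ES_\beta(F,\by)\ge ES_\beta(F^\star,\zero)\qquad\text{for all }\by\in\R^d,
$$
with equality only for $F=F^\star$ and $\by=\zero$. For $\beta=1$ and $d\to\infty$,
$$
ES(F,\by)\ge ES(F^\star,\zero)-m_1\exp\Big(-\big(1-\tfrac1{\sqrt2}+o(1)\big)2^d\Big),
$$
where the term $o(1)$ depends only on $d$.
\end{corollary}

\begin{proof}
By Khintchine's theorem, $F_0$ is the distribution of $VR\varepsilon_1$ for some $V>0$ independent of $(R,\be)$. Then $V\bX^\star\sim F^\star$ and $\E V^\beta=(\beta+1)m_\beta$. Apply Lemma \ref{cert} with the admissible values of $\rho$ from the last two proofs.
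\end{proof}

\section{Conclusions}\label{S6}

The star copula solves the minimization problem of Bernard and M\"uller exactly for a range of exponents that is nonempty in every dimension, and that covers all but an exponentially small part of $(1,2)$ in high dimensions. For the classical score it gives the minimum up to $3.3\%$ in every dimension, and up to a doubly exponentially small error with a sharp rate as $d\to\infty$.

We have not found the exact minimizer for $\beta\le1$ in any fixed dimension. We also do not know whether, for fixed $d$, the exponents for which $C^\star$ is optimal form an interval. For $d=2$ only the range $3/2<\beta<8/5$ is undecided. Finally, our lower bounds hold for every observation but are sharp only at the centre. The optimal copula for other observations, such as a corner of the cube, remains unknown.

\end{document}
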